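# Copositive representations of binary QPs: dual attainment requires quadratic order

Claude

*Autonomous unpublished manuscript*

**Abstract** Burer's completely positive representation of a quadratic optimization problem (QP) over $\{0,1\}^n$ has order $2n+1$, but it has no strictly feasible point. We determine the asymptotic price of repairing this. Consider any representation over the standard matrix cones in which the objective enters linearly and the constraints do not depend on it. Additional variables and constraints are arbitrary. If the copositive dual attains the correct value for every objective, as it does when the representation is exact and strictly feasible, then the order is at least $(\frac12-o(1))n^2$. This is sharp: we give an exact, strictly feasible representation of order $\frac12(n+1)(n+2)$ with a single linear constraint. The lower bound also holds for box-constrained QPs, and for the largest block when $2^{o(n)}$ blocks are allowed. For the quadratic assignment problem of size $n$, the least order with attained dual is $(\frac12+o(1))n^4$.

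**Keywords** Copositive programming · Binary quadratic optimization · Extended formulations

## 1 Introduction and preliminaries

Burer [5] showed that a mixed-binary QP is equivalent to a linear problem over the completely positive cone, provided that the linear constraints imply $x_j\le 1$ for all binary variables. One slack variable per binary variable enforces this key condition. Since size is critical for interior-point algorithms, Bomze and Jarre [4] considered using a single slack variable instead. They showed that this still yields a description of the closure of the lifted feasible set, but reported that exactness can be lost. This raises the question of how many additional variables a copositive representation needs.

Interior-point theory also asks for a strictly feasible point, and applications to pricing [11] and sensitivity analysis [6] ask for optimal dual solutions. Burer's program provides neither in general. For bounded feasible sets its dual has no gap, but the dual optimum need not be attained [6]. Variants of the program and their duals are compared in [3]. We show that, for representations of the kind defined below, either requirement forces about $n^2/2$ variables, as many as there are products $x_jx_k$.

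Let $F$ be a nonempty compact subset of a Euclidean space and $\mathcal Q$ the space of polynomials of degree at most two. Put $f^*=\min_F f$. Denote by $\mathcal C$ and $\mathcal C^*$ the cones of copositive and of completely positive $K\times K$ matrices, where $K\ge2$.

A *formulation of order $K$* consists of a linear map $M$ from $\mathcal Q$ to the symmetric $K\times K$ matrices, symmetric matrices $A_1,\dots,A_m$ of the same order, and a vector $\beta\in\mathbb R^m$. It assigns to each $f\in\mathcal Q$ the dual pair

$$(C_f)\qquad \inf\{M(f)\bullet Y:\ A_r\bullet Y=\beta_r\ (1\le r\le m),\ Y\in\mathcal C^*\},$$

$$(D_f)\qquad \sup\Big\{\beta^\top w:\ M(f)-\sum_r w_rA_r\in\mathcal C\Big\}.$$

The data may be arbitrary real numbers, $m$ is unrestricted, and $Y$ need not have any interpretation in terms of $x$. The formulation has *block order $N$* if all matrices $M(f)$ and $A_r$ share a block-diagonal pattern with blocks of order at most $N$. The choice $N=K$ is always admissible. Blocks account for products of cones and for linear inequalities.

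We call a formulation

- *exact* if $(C_f)$ has value $f^*$ for every $f\in\mathcal Q$;
- *attained* if $(D_f)$ has an optimal solution of value $f^*$ for every $f\in\mathcal Q$;
- *strictly feasible* if some feasible $Y$ lies in the interior of $\mathcal C^*$.

By conic duality, an exact and strictly feasible formulation is attained.

For $F=\{x\in[0,1]^n: x_j\in\{0,1\}\text{ for }j\in B\}$, with any index set $B$, Burer's construction gives an exact formulation of order $2n+1$. In contrast, we prove that every attained formulation for such a set has

$$K\ \ge\ \tfrac12n^2-24\,n^{3/2}\sqrt{\ln n}. \tag{1}$$

For $F=\{0,1\}^n$, order $\frac12(n+1)(n+2)$ suffices. For the quadratic assignment problem, an exact formulation of order $n^2$ is known [14], and we show that attained ones need order $(\frac12+o(1))n^4$.

The only earlier lower bound that we know comes from counting dimensions, and gives roughly $K\ge n$ in place of (1). The superpolynomial bounds for linear and semidefinite lifts [9, 12] do not apply. Indeed, every 0/1 polytope whose vertices are recognized by polynomial-size circuits has a completely positive lift of polynomial order [8].

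Our proof borrows from that literature nevertheless. The relation between lifts and dual certificates is from [10], and the use of the disjointness pattern is from [9]. Zero patterns were applied to small semidefinite blocks in [7], and a colouring argument combined with linear algebra appears in [1]. The entropy estimate in Lemma 2.1 is the method of [2]. The step specific to copositivity is Proposition 2.2, which reduces the question to a single row of the dual slack matrices.

We need one classical fact. A zero $y\ge0$ of a copositive matrix $S$ minimizes the quadratic form over the orthant, so

$$y^\top Sy=0\quad\Longrightarrow\quad Sy\ge0,\ \text{ and }\ (Sy)_i=0\text{ whenever }y_i>0. \tag{2}$$

Finally, let $(f_a)_{a\in\mathcal A}$ be a finite family in $\mathcal Q$ with $f_a^*=0$. A *certificate system* for it is a family of copositive $K\times K$ matrices $S_a$ such that, for all $\theta\in\mathbb R^{\mathcal A}$,

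$$\sum_a\theta_aS_a\in\mathcal C\quad\Longrightarrow\quad\sum_a\theta_af_a\ge0\ \text{ on }F. \tag{3}$$

Its block order is defined as above.

Every attained formulation provides a certificate system with the same order and block order. To see this, let $w^a$ be optimal for $(D_{f_a})$, so that $\beta^\top w^a=0$, and put $S_a=M(f_a)-\sum_rw^a_rA_r$. If $\sum_a\theta_aS_a$ is copositive, then $\sum_a\theta_aw^a$ is feasible for $(D_f)$ with $f=\sum_a\theta_af_a$, and it has value zero. Hence $f^*\ge0$.

## 2 The results

We do not assume that $(C_f)$ attains its infimum. We therefore begin with a closure formula, in the spirit of [4, Proposition 2.1].

Let $(S_a)_{a\in\mathcal A}$ be finitely many copositive matrices, and put $q(y)=(y^\top S_ay)_{a\in\mathcal A}$ for $y\in\mathbb R^K_+$. A *common zero* is a vector $u\in\mathbb R^K_+\setminus\{0\}$ with $q(u)=0$. For such $u$ and $1\le i\le K$, let

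$$r(u,i)=\big((S_au)_i\big)_{a\in\mathcal A}.$$

This vector is nonnegative by (2). Let $\mathcal K$ and $\mathcal R$ be the convex cones generated by all $q(y)$ and by all $r(u,i)$, respectively.

**Proposition 2.1** *We have $\overline{\mathcal K}=\mathcal K+\mathcal R$.*

*Proof* For a common zero $u$ and the $i$th unit vector $\mathbf e_i$,

$$q(\rho u+\mathbf e_i/\rho)=2r(u,i)+q(\mathbf e_i)/\rho^2 .$$

Letting $\rho\to\infty$ shows $\mathcal K+\mathcal R\subseteq\overline{\mathcal K}$.

For the converse, call $T\subseteq\{1,\dots,K\}$ *good* if no common zero is supported in $T$. For every other $T$, fix a common zero $u_T$ supported in $T$. Suppose that the support $T$ of $y\ge0$ is not good. Write $y=y'+\rho u_T$, with $\rho>0$ maximal subject to $y'\ge0$. Then $y'$ has smaller support than $y$, and

$$q(y)=q(y')+2\rho\sum_iy'_i\,r(u_T,i).$$

Repeating this step gives

$$\mathcal K\ \subseteq\ \sum_{T\text{ good}}\mathcal K_T+\operatorname{cone}\{r(u_T,i): T\text{ not good},\ 1\le i\le K\}, \tag{4}$$

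where $\mathcal K_T$ is the convex cone generated by the $q(y)$ with $y$ supported in $T$.

For good $T$, the map $q$ takes the standard simplex on $T$ to a compact subset of $\mathbb R^{\mathcal A}_+\setminus\{0\}$. Hence $\mathcal K_T$ is closed. The last cone in (4) is finitely generated, so it is closed as well. A finite sum of closed subsets of the nonnegative orthant is closed, because bounded sums have bounded summands. Thus the right-hand side of (4) contains $\overline{\mathcal K}$, and it is contained in $\mathcal K+\mathcal R$. $\square$

Call pairs $(a_e,b_e)\in\mathcal A\times F$, $e\in E$, a *diagonal family* if $f_{a_e}(b_e)>0$ for all $e$ and $f_{a_e}(b_{e'})=0$ for all $e\ne e'$.

**Proposition 2.2** *Suppose that $(f_a)$ has a certificate system of order $K$ and block order $N$. Then the pairs $(a,b)\in\mathcal A\times F$ with $f_a(b)>0$ can be coloured with $K$ colours so that every monochromatic diagonal family has at most $N$ members.*

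*Proof* Fix $(a,b)$ with $f_a(b)>0$. We claim that there are an index $i$ and a vector $u$ with

$$(S_au)_i>0,\qquad (S_{a'}u)_i=0\ \text{ for all }a'\text{ with }f_{a'}(b)=0. \tag{5}$$

The dual cone of $\mathcal K$ consists of all $\theta$ with $\sum_{a'}\theta_{a'}S_{a'}\in\mathcal C$. So (3) and the bipolar theorem show that the vector $(f_{a'}(b))_{a'\in\mathcal A}$ lies in $\overline{\mathcal K}$. By Proposition 2.1, it is a finite sum of nonnegative vectors of the form $q(y)$ or $\mu\,r(u,i)$ with $\mu>0$.

One of these summands is positive in coordinate $a$. Like all summands, it vanishes in every coordinate $a'$ with $f_{a'}(b)=0$. If it is $\mu\,r(u,i)$, then (5) holds. If it is $q(y)$, choose $i$ with $y_i>0$ and $(S_ay)_i>0$. Then (5) holds for $u=y$, by (2).

Give $(a,b)$ the colour $i$. Consider a diagonal family of colour $i$, with associated vectors $u_e$. By (5), the matrix $\big((S_{a_e}u_{e'})_i\big)_{e,e'\in E}$ is diagonal with positive diagonal entries. Hence the $i$th rows of the matrices $S_{a_e}$ are linearly independent. These rows are all supported in one block, so $|E|\le N$. $\square$

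To find large monochromatic diagonal families, we use the fact that a colour carries little information. For probability distributions $P,P'$ on $K$ colours, put

$$h(P,P')^2=\sum_i\Big(\sqrt{P(i)}-\sqrt{P'(i)}\Big)^2 .$$

**Lemma 2.1**

*(a) Let $Z$ be a uniformly random subset of a set $W$ with $\ell+1$ elements, and let $\chi$ be a random colour, jointly distributed with $Z$. Let $P_w$ and $P'_w$ be the laws of $\chi$ given $w\in Z$ and given $w\notin Z$. Then the average of $h(P_w,P'_w)^2$ over $w\in W$ is at most*

$$\varepsilon:=\frac{4\ln K}{\ell+1}.$$

*(b) Let $\Phi$ and $e$ be random objects with finitely many values. Let $P_0,\dots,P_L$ be distributions on the colours that are determined by $(\Phi,e)$, with $P_0$ determined by $\Phi$ alone. Suppose that $\mathbb E\,h(P_{t-1},P_t)^2\le\varepsilon$ for $1\le t\le L$. Then there are a value of $\Phi$ and a colour $i$ with*

$$\Pr\big(P_L(i)>0\mid\Phi\big)\ge1-L^2\varepsilon .$$

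*Proof* (a) Let $Z_w$ be the indicator of $w\in Z$. These indicators are independent, so mutual information satisfies $\sum_wI(\chi;Z_w)\le I(\chi;Z)\le\ln K$. Pinsker's inequality, applied to the law of $Z_w$ given $\chi=i$, yields

$$I(\chi;Z_w)\ \ge\ \sum_i\frac{(P_w(i)-P'_w(i))^2}{4\,(P_w(i)+P'_w(i))}\ \ge\ \tfrac14h(P_w,P'_w)^2,$$

where terms with zero denominator are omitted. Summing over $w$ proves (a).

(b) The triangle and Cauchy–Schwarz inequalities give $\mathbb E\,h(P_0,P_L)^2\le L^2\varepsilon$. Moreover,

$$\sum_{i:\,P_L(i)=0}P_0(i)\le h(P_0,P_L)^2 .$$

Given $\Phi$, draw $i$ from $P_0$ independently of $e$. Then $P_L(i)=0$ has probability at most $L^2\varepsilon$, and some value of $(\Phi,i)$ does at least as well as the average. $\square$

Identify subsets of $[n]=\{1,\dots,n\}$ with their incidence vectors. For nonempty $a\subseteq[n]$ put

$$f_a(x)=1-\sum_{j\in a}x_j+\sum_{j,k\in a,\ j<k}x_jx_k . \tag{6}$$

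The inequalities $f_a\ge0$ are among the clique inequalities of [13]. At a binary point $b$ we have

$$f_a(b)=\tfrac12\big(|a\cap b|-1\big)\big(|a\cap b|-2\big).$$

Since $f_a$ is multilinear, $f_a^*=0$ whenever $\{0,1\}^n\subseteq F\subseteq[0,1]^n$.

**Theorem 2.1** *Let $F$ be compact with $\{0,1\}^n\subseteq F\subseteq[0,1]^n$. Every attained formulation for $F$ of order $K$ and block order $N$ satisfies*

$$N\ \ge\ \Big(1-33\sqrt{\tfrac{\ln K}{n}}\Big)\frac{n^2}{2},$$

*and hence (1). The same holds for every certificate system for the family (6).*

*Proof* It suffices to treat certificate systems. Put $\delta=\sqrt{(\ln K)/n}$. We may assume $33\delta<1$, and then $1/n\le\delta^2/\ln2\le\delta$. Let $\ell=\lfloor4\delta n\rfloor$.

If $a\neq\emptyset$ and $a\cap b=\emptyset$, then $f_a(b)=1$. Let $\chi(a,b)$ be the colour of this pair from Proposition 2.2. For $a=\emptyset$ put $\chi(a,b)=1$.

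Let $\Phi=(U,V,I)$ be a uniformly random partition of $[n]$ with $|U|=|V|=\ell$. Let $(j,k)$ be a uniformly random pair of distinct elements of $I$, and put $e=\{j,k\}$. For $D\subseteq D'\subseteq I$, denote by $P(D,D')$ the law of

$$\chi\big(U'\cup D,\ V'\cup(I\setminus D')\big),$$

where $U'\subseteq U$ and $V'\subseteq V$ are independent uniformly random subsets. Consider

$$P_0=P(\emptyset,\emptyset),\quad P_1=P(\emptyset,\{j\}),\quad P_2=P(\emptyset,e),\quad P_3=P(\{j\},e),\quad P_4=P(e,e).$$

Each step from $P_{t-1}$ to $P_t$ is an instance of Lemma 2.1(a), as follows.

| $t$ | $W$ | $w$ | condition on | random colour |
|---|---|---|---|---|
| 1 | $V\cup\{j\}$ | $j$ | $W,U$ | $\chi\big(U',\ Z\cup(I\setminus\{j\})\big)$ |
| 2 | $V\cup\{k\}$ | $k$ | $W,U,j$ | $\chi\big(U',\ Z\cup(I\setminus e)\big)$ |
| 3 | $U\cup\{j\}$ | $j$ | $W,V,k$ | $\chi\big(Z,\ V'\cup(I\setminus e)\big)$ |
| 4 | $U\cup\{k\}$ | $k$ | $W,V,j$ | $\chi\big(Z\cup\{j\},\ V'\cup(I\setminus e)\big)$ |

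In each line, the conditioning determines the joint law of $Z$ and the colour, and it leaves $w$ uniformly distributed in $W$. The laws of the colour given $w\in Z$ and given $w\notin Z$ are $P_{t-1}$ and $P_t$, in some order. Thus $\mathbb E\,h(P_{t-1},P_t)^2\le\varepsilon$.

By Lemma 2.1(b), we can fix $\Phi$ and a colour $i$ such that $P_4(i)>0$ for at least a fraction $1-16\varepsilon\ge1-16\delta$ of the two-element sets $e\subseteq I$. For each such $e$ there is a pair

$$a_e=U'_e\cup e,\qquad b_e=V'_e\cup(I\setminus e)$$

of colour $i$, with $U'_e\subseteq U$ and $V'_e\subseteq V$. For $e\ne e'$, the set $a_e\cap b_{e'}=e\setminus e'$ has one or two elements, so $f_{a_e}(b_{e'})=0$. These pairs therefore form a monochromatic diagonal family, and

$$N\ \ge\ (1-16\delta)\binom{n-2\ell}{2}\ \ge\ (1-16\delta)\Big(1-\frac{4\ell+1}{n}\Big)\frac{n^2}{2}\ \ge\ (1-33\delta)\frac{n^2}{2}.$$

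For (1) we may assume $K<n^2$. It then follows from $K\ge N$ and $\ln K\le2\ln n$. $\square$

In particular, if there are only $2^{o(n)}$ blocks, then one of them has order at least $(\frac12-o(1))n^2$.

The method also applies to the quadratic assignment problem, which has $n^2$ binary variables.

**Theorem 2.2** *Let $F$ be the set of $n\times n$ permutation matrices. Every attained formulation for $F$ of order $K$ and block order $N$ satisfies*

$$N\ \ge\ \Big(1-85\sqrt{\tfrac{\ln K}{n}}\Big)\frac{n^4}{2}.$$

*Proof* With $\delta$ as before, we may assume $85\delta<1$, and then $20/n\le\delta$. Let $\ell=\lfloor3\delta n\rfloor$.

Identify a permutation $b$ with its matrix and with the set of positions $(u,b(u))$. Write $b|_D$ for the positions with $u\in D$. For every nonempty set $a$ of the form $b|_D$, put

$$\nu_a(x)=|a|-\sum_{(u,v)\in a}x_{uv},\qquad f_a=\tfrac12(\nu_a-1)(\nu_a-2).$$

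Then $\nu_a(b)=|a\setminus b|$, so $f_a\ge0$ on $F$, and $f_a(b)=1$ if $a\subseteq b$. Composing such a $b$ with a suitable transposition shows $f_a^*=0$. Let $\chi(a,b)$, for $a\subseteq b$, be the colouring from Proposition 2.2, again with $\chi(\emptyset,b)=1$.

Choose uniformly at random, on mutually disjoint parts of $[n]$, a set $U$ of $\ell$ elements, a set $V$ of $\ell$ disjoint transpositions, and two elements $d,d'$. Let $I$ be the set of the remaining $n-3\ell-2$ elements. Let $\sigma_0$ be an independent uniformly random permutation, and put $\Phi=(U,V,d,d',\sigma_0)$.

Let $e=(j,k,j',k')$ be a uniformly random quadruple of distinct elements of $I$. Define

$$\tau_1=(j\ k),\quad\tau_2=(k\ d),\quad\tau_3=(j'\ k'),\quad\tau_4=(k'\ d'),\qquad\sigma_t=\sigma_{t-1}\circ\tau_t .$$

The product $\tau_1\tau_2\tau_3\tau_4$ consists of the cycles $j\mapsto k\mapsto d\mapsto j$ and $j'\mapsto k'\mapsto d'\mapsto j'$. Each $\sigma_t$ is uniformly distributed and independent of $(U,V,d,d',e)$.

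Let $U'$ be a uniformly random subset of $U$, and let $\rho$ be the product of an independent uniformly random subset of $V$. For $0\le t\le4$, let $P_t$ be the law of $\chi(b|_{U'},b)$ with $b=\sigma_t\circ\rho$. With $b=\sigma_4\circ\rho$, let $P_5$ and $P_6$ be the laws of $\chi(b|_{U'\cup\{j\}},b)$ and $\chi(b|_{U'\cup\{j,j'\}},b)$.

Again each step is an instance of Lemma 2.1(a).

- For $1\le t\le4$, condition on $\sigma_{t-1}$, $U$ and $W=V\cup\{\tau_t\}$. Then $w=\tau_t$ is uniform in $W$. Use the colour $\chi(b|_{U'},b)$ with $b=\sigma_{t-1}\circ\prod_{\tau\in Z}\tau$.
- For $t=5$, condition on $\sigma_4$, $V$ and $W=U\cup\{j\}$. Then $w=j$ is uniform in $W$. Use $\chi(b|_Z,b)$ with $b=\sigma_4\circ\rho$.
- For $t=6$, condition on $\sigma_4$, $V$, $j$ and $W=U\cup\{j'\}$. Then $w=j'$ is uniform in $W$. Use $\chi(b|_{Z\cup\{j\}},b)$ with $b=\sigma_4\circ\rho$.

By Lemma 2.1(b), we can fix $\Phi$ and a colour $i$ with $P_6(i)>0$ for at least a fraction $1-36\varepsilon\ge1-48\delta$ of the quadruples $e$. Put $\bar e=\{(j,k),(j',k')\}$, and keep only one of these quadruples for each value of $\bar e$. This discards at most half of them. For each remaining $e$, choose a pair $(a_e,b_e)$ of colour $i$ from the experiment that defines $P_6$.

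All the $b_e$ agree with $\sigma_0$ on $U$. For distinct $u,v\in I$, we have $b_e(u)=\sigma_0(v)$ if and only if $(u,v)\in\bar e$. Consequently $|a_e\setminus b_{e'}|=|\bar e\setminus\bar e'|\in\{1,2\}$ for $e\ne e'$, and the family is diagonal. Hence

$$N\ \ge\ \tfrac12(1-48\delta)(n-3\ell-5)^4\ \ge\ (1-48\delta)\Big(1-\frac{12\ell+20}{n}\Big)\frac{n^4}{2}\ \ge\ (1-85\delta)\frac{n^4}{2}.\qquad\square$$

We turn to the matching construction. As in the usual linearization, it has one variable for each product $x_jx_k$. A quadratic penalty cannot compensate for a first-order error along the support of a zero. We therefore read each binary quantity through a function that is stationary at the value one.

**Theorem 2.3** *Let $n\ge2$. For $F=\{0,1\}^n$ there is an exact, strictly feasible formulation of order $\frac12(n+1)(n+2)$ with a single linear constraint. Every nonempty set $\{x\in\{0,1\}^n:Gx=g\}$ has an attained formulation of the same order.*

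*Proof* Use the variables $y=(t,x,s,z)\ge0$, where $t\in\mathbb R$, $x,s\in\mathbb R^n$ and $z=(z_{jk})_{j<k}$. There are $\frac12(n+1)(n+2)$ of them. Define the quadratic forms

$$\varphi(u)=u(2t-u),\qquad p_j=(x_j+s_j-t)^2+x_js_j,$$

$$\psi_{jk}=(z_{jk}-x_j)(z_{jk}-x_k)+3z_{jk}(s_j+s_k),\qquad \Pi=10n\sum_jp_j+2\sum_{j<k}\psi_{jk}.$$

For binary $b$, let $y(b)$ have entries $t=1$, $x_j=b_j$, $s_j=1-b_j$ and $z_{jk}=b_jb_k$. Then $\Pi(y(b))=0$.

Given $y\ge0$, put $b_j=1$ if $x_j\ge s_j$, and $b_j=0$ otherwise. We claim that

$$\sum_j\big|\varphi(x_j)-t^2b_j\big|+\sum_{j<k}\big|\varphi(z_{jk})-t^2b_jb_k\big|\ \le\ \Pi(y). \tag{7}$$

Let $\mu_j=\min(x_j,s_j)$ and $\eta_j=x_j+s_j-t$. Then $\mu_j^2\le x_js_j\le p_j$, and

$$\big(\max(x_j,s_j)-t\big)^2=(\eta_j-\mu_j)^2\le2p_j,\qquad t\mu_j\le2x_js_j+\mu_j|\eta_j|\le3p_j .$$

In particular, $\xi_j=x_j-tb_j$ satisfies $\xi_j^2\le2p_j$. We have $t^2-\varphi(u)=(t-u)^2$, and $|\varphi(u)|\le2tu+u^2$ for $u\ge0$. It follows that $|\varphi(x_j)-t^2b_j|\le7p_j$.

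Next fix $j<k$ and write $z=z_{jk}$. If $b_j=b_k=1$, then with $\zeta=z-t$,

$$\psi_{jk}\ \ge\ (\zeta-\xi_j)(\zeta-\xi_k)\ \ge\ \tfrac12\zeta^2-\tfrac12(\xi_j^2+\xi_k^2)\ \ge\ \tfrac12\zeta^2-p_j-p_k .$$

Otherwise we may assume $b_k=0$, by symmetry. Then $x_k<s_k$ and $(s_k-t)^2\le2p_k$. Using $x_j\le t+|\xi_j|$, we get

$$\psi_{jk}\ \ge\ z^2+z(2s_k-x_j)\ \ge\ z^2+tz-z\big(2|s_k-t|+|\xi_j|\big)\ \ge\ \tfrac12z^2+tz-5(p_j+p_k).$$

In both cases $|\varphi(z)-t^2b_jb_k|\le2\psi_{jk}+10(p_j+p_k)$. Summing these estimates proves (7), since $10(n-1)+7\le10n$.

On $\{0,1\}^n$, write $f\in\mathcal Q$ as $c_0+\sum_jc_jx_j+\sum_{j<k}c_{jk}x_jx_k$, and let $\bar f$ be its mean value. Define $M(f)$, which is linear in $f$, by

$$y^\top M(f)y=c_0t^2+\sum_jc_j\varphi(x_j)+\sum_{j<k}c_{jk}\varphi(z_{jk})+2n\bar f\,\Pi(y).$$

We show that

$$M(f)\in\mathcal C\quad\Longleftrightarrow\quad f\ge0\ \text{ on }\{0,1\}^n. \tag{8}$$

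The forward implication follows from $y(b)^\top M(f)y(b)=f(b)$. Conversely, suppose $f\ge0$ on $\{0,1\}^n$. For uniformly random binary $x$,

$$c_{jk}=4\,\mathbb E\big[f(x)(2x_j-1)(2x_k-1)\big],\qquad c_j=2\,\mathbb E\big[f(x)(2x_j-1)\big]-\tfrac12\sum_{k\ne j}c_{jk},$$

where $c_{kj}=c_{jk}$. Hence $|c_{jk}|\le4\bar f\le2n\bar f$ and $|c_j|\le2n\bar f$. Now (7) gives $y^\top M(f)y\ge t^2f(b)\ge0$, which proves (8).

Put $H=M(1)$, whose quadratic form is $t^2+2n\Pi$. By (8), $M(f)-\lambda H$ is copositive if and only if $\lambda\le f^*$. The matrices $y(b)y(b)^\top$ satisfy $H\bullet Y=1$, so

$$f^*=\max\{\lambda:M(f)-\lambda H\in\mathcal C\}=\min\{M(f)\bullet Y:\ H\bullet Y=1,\ Y\in\mathcal C^*\}.$$

The matrix $H$ is strictly copositive. Indeed, $\Pi\ge0$ by (7), so $y^\top Hy=0$ forces $t=0$ and $\Pi(y)=0$. Then (7) gives $x=0$ and $z=0$, and $\Pi(y)=10n\|s\|^2$ gives $s=0$. Thus every interior point of $\mathcal C^*$ has a feasible positive multiple.

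Finally, for the constrained set put $\Delta(x)=\|Gx-g\|^2$, and maximize $\lambda$ over all $(\lambda,\kappa)$ with $M(f)+\kappa M(\Delta)-\lambda H\in\mathcal C$. By (8), every feasible $\lambda$ is at most the constrained minimum of $f$. Since $\{0,1\}^n$ is finite, this value is reached for large $\kappa$. $\square$

We close by collecting the consequences. Let $\mathcal N_n$ be the cone of multilinear quadratic polynomials that are nonnegative on $\{0,1\}^n$. Its extreme rays correspond to the facets of the Boolean quadric polytope. A *completely positive factorization* of the slack matrix of this polytope consists of matrices $S_f\in\mathcal C$, one for each facet inequality $f\ge0$, and matrices $Y_b\in\mathcal C^*$, one for each binary $b$, with $S_f\bullet Y_b=f(b)$.

**Corollary 2.1** *Each of the following numbers equals $(\frac12+o(1))n^2$:*

1. *the least order of an attained formulation for $\{0,1\}^n$;*
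2. *the least order of an exact, strictly feasible formulation for $\{0,1\}^n$;*
3. *the least $K$ such that $\mathcal N_n$ is a linear image of an affine section of $\mathcal C$;*
4. *the least order of a completely positive factorization of the slack matrix.*

*For $n\times n$ permutation matrices, the least order of an attained formulation is $(\frac12+o(1))n^4$.*

*Proof* The upper bounds follow from Theorem 2.3 and its proof. For 3, use (8) and the injectivity of $M$ on multilinear polynomials. For 4, take $S_f=M(f)$ and $Y_b=y(b)y(b)^\top$. The lower bounds in 1, in 2 and for permutation matrices are given by Theorems 2.1 and 2.2.

For the lower bound in 3, let $\mathcal N_n=\pi(\mathcal C\cap\mathcal L)$ with $\pi$ linear and $\mathcal L$ affine. Choose preimages $S_a$ of the polynomials (6) and $S_0$ of zero in $\mathcal C\cap\mathcal L$. Suppose that $\sum_a\theta_a\operatorname{diag}(S_a,1)$ is copositive. Then $\tau=\sum_a\theta_a\ge0$, and $(S_0+\sum_a\theta_aS_a)/(1+\tau)$ lies in $\mathcal C\cap\mathcal L$. Hence $\sum_a\theta_af_a\in\mathcal N_n$. So the matrices $\operatorname{diag}(S_a,1)$ form a certificate system of order $K+1$, and Theorem 2.1 applies.

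For 4, write each $f_a$ as a nonnegative combination of facet inequalities, and let $S_a$ be the same combination of the $S_f$. Then $S_a\bullet Y_b=f_a(b)$, which implies (3). Theorem 2.1 applies again. $\square$

Note that the Boolean quadric polytope itself has a completely positive lift of order $2n+1$, by [5]. Thus, without the strict feasibility assumed in the factorization theorem of [10], the orders of lifts and of factorizations can differ quadratically. Also, suppose that an exact formulation for a set as in Theorem 2.1 violates (1). Then the dual fails to attain the value zero for one of the objectives (6), whose coefficients are all $0$ or $\pm1$.

The results have limits. The bounds are asymptotic, and with our constants (1) is informative only for $n>2\cdot10^4$. They do not cover generalized copositive cones, or formulations whose constraints are built from the objective. Sharpness has been shown only for purely binary problems. Finally, if neither strict feasibility nor dual attainment is required, the least order for $\{0,1\}^n$ lies between about $n$ and $2n+1$, and we have not determined its leading constant.
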